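# The Price of a Shared Transpose: Approximability of Uniform Layout Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine learning compiler that converts a tensor to a new memory layout can reuse the result at every consumer of that layout. Eisenhofer, Jia, Kroening, and Pupyrev built this sharing into their formulation of layout selection and proved that the general problem has no finite approximation ratio unless P = NP.

We determine how much can be recovered for *uniform* programs, in which each operator runs in a single layout and all conversions of a given tensor cost the same. Without sharing, this case has a 2-approximation. With sharing and $q$ layouts, we give a randomized polynomial-time algorithm with ratio $(1+o(1))\,q/(\mathrm e\ln q)$ as $q\to\infty$. Under the Unique Games Conjecture this is optimal, including the constant $1/\mathrm e$. Without the conjecture, we prove NP-hardness at asymptotically half this ratio. If every tensor has at most $d$ uses, we achieve ratio $\log_2(d+1)+1$. Under the conjecture, $\log_2(d+1)-2$ is NP-hard for $d\ge 8$ and sufficiently many layouts. All lower bounds hold for programs consisting only of inputs with restricted layouts and binary elementwise additions.

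## 1 Introduction

Tensor programs spend much of their time moving data, and part of that movement is caused by operators that disagree on a layout. Eisenhofer et al. [1] formalized the resulting problem, **Layout Selection**: choose layouts throughout a dataflow graph to minimize operator costs plus conversion costs. They solve it exactly when the treewidth and the number of configurations per operator are bounded. For general graphs they exclude every finite approximation ratio, using operators whose cost tables encode arbitrary 3-SAT clauses.

Many real operators are simpler. Elementwise operators read and write one common layout, as do the convolutions and batch normalizations in Figure 2 of [1]. Such an operator may prefer some layouts and reject others, but it imposes no further relation on its operands. We ask what guarantee is possible for these operators on arbitrary dataflow graphs.

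### 1.1 Shared Conversions

Suppose a tensor is produced in layout 1, read by a hundred operators in layout 2, and read by one operator in layout 3. The objective of [1] charges two conversions. Charging each dataflow edge separately would give 101.

With separate charges, and one conversion price per tensor, our problem would be uniform metric labeling. That problem has a 2-approximation for any number of layouts [2]. We show that sharing destroys this guarantee, and we determine what replaces it.

### 1.2 Our Contributions

Let $q$ be the number of layouts and $d$ the *fan-out*, the largest number of uses of a tensor. For the uniform programs defined in Section 2, we prove the following.

1. **The threshold in $q$.** Ratio $(1+o(1))\,q/(\mathrm e\ln q)$ is achievable (Theorem 4). Under the Unique Games Conjecture (UGC), ratio $(1-o(1))\,q/(\mathrm e\ln q)$ is NP-hard, even when every conversion costs 1 (Theorem 1).

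2. **The order of growth without UGC.** Ratio $(1-o(1))\,q/(2\mathrm e\ln q)$ is NP-hard unconditionally (Theorem 1).

3. **The threshold in $d$, within an additive 3.** Ratio $\log_2(d+1)+1$ is achievable for every $q$ (Theorem 3). Under UGC, ratio $\log_2(d+1)-2$ is NP-hard for $d\ge8$ and large enough $q$ (Theorem 2).

Our algorithms are randomized, and their ratios and running times hold in expectation. A proof of UGC [3] was posted in September 2026 [4]. Given that result, all our lower bounds are plain NP-hardness results. We keep the assumption visible to show where it is used.

## 2 A Mathematical Formulation of Uniform Layout Selection

**Programs and costs.** We use the model of [1]. A program is an acyclic graph of operators, each producing one tensor. A *source* is an operator without inputs. Every operator selects layouts for its inputs and its output and pays the corresponding operator cost. Every tensor pays one transpose cost for each distinct layout in which it is read, other than the layout in which it is produced.

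**Uniform programs.** A program is *uniform* if its layouts come from $[q]=\{1,\dots,q\}$ and two conditions hold.

- An operator $v$ costs $C_v(i)\in\mathbb Q_{\ge0}\cup\{\infty\}$ when its inputs and output all use layout $i$. Mixed configurations cost $\infty$.
- Converting a tensor $t$ between any two distinct layouts costs $w_t\ge0$.

We assume every operator has a layout of finite cost. Identify each tensor with the set consisting of its producer and its consumers. This gives a hypergraph $(V,\mathcal T)$ whose hyperedges have at most $d+1$ vertices.

> **Problem (Uniform Layout Selection).** Given a uniform program, find $f\colon V\to[q]$ minimizing
> $$\sum_{v\in V}C_v(f(v))+\sum_{t\in\mathcal T}w_t\bigl(|f(t)|-1\bigr).\tag{1}$$

We also consider (1) on arbitrary hypergraphs, where we call layouts *labels*. Our algorithms work in this generality. They therefore cover operators whose inputs and output split into groups, each with its own layout and its own additive cost: every group becomes a vertex. A matrix multiplication that fixes the layout of each operand and of its result is an example.

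**Addition programs.** A *list instance* is a hypergraph instance with all $C_v(i)\in\{0,\infty\}$. The *list* of $v$ is its set of labels of cost 0. An *addition program* is a uniform program with two kinds of operators: sources with costs in $\{0,\infty\}$, and binary additions that cost 0 in every layout.

**Lemma 1.** *A list instance with hyperedges of size at most $d$ can be transformed in polynomial time into an addition program with fan-out at most $d$ and the same optimum. A list instance with unit weights can also be transformed into an addition program with unit transpose costs and the same optimum, with no bound on the fan-out.*

*Proof.* Let $N=1+\lceil q\sum_t w_t\rceil$, which exceeds the cost of every feasible labeling. For each hyperedge $t$, create an unrestricted source whose output, also called $t$, has transpose cost $w_t$. For a vertex $v$ lying in $t_1,\dots,t_k$, create a source $a_0$ restricted to the list of $v$, followed by the chain $a_j=\mathrm{add}(a_{j-1},t_j)$ for $j=1,\dots,k$. Give all chain tensors transpose cost $N$.

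Given a labeling $f$, run the chain of $v$ in layout $f(v)$ and produce each $t$ in a layout from $f(t)$. This has cost (1). Conversely, an optimal assignment costs less than $N$, so each chain runs in one layout $f(v)$ from its list. Tensor $t$ then pays at least $w_t(|f(t)|-1)$.

For the second statement, use $N$ copies of every chain, with unit transpose costs. An assignment of cost below $N$ leaves some copy of each chain unconverted, and that copy defines $f(v)$. ∎

## 3 Theoretical Considerations

Throughout, $L=\ln q$, and $o(1)$ refers to $q\to\infty$.

### 3.1 Computational Hardness

#### 3.1.1 Dependence on the Number of Layouts

**Theorem 1.** *For every sufficiently large fixed $q$, consider addition programs with $q$ layouts and unit transpose costs. It is NP-hard to approximate Uniform Layout Selection on these programs within*

*(a) $(1-o(1))\,q/(2\mathrm e\ln q)$;*

*(b) $(1-o(1))\,q/(\mathrm e\ln q)$, assuming UGC.*

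To see the idea, take one vertex with list $U$ for every large set $U\subseteq[q]$. Look up the label of $[q]$, delete that label, look up the label of the remaining set, and continue. This exposes $q/\mathrm e$ distinct labels under any labeling. On the other hand, a random family of blocks with about $\ln q$ labels each can fractionally serve almost all the sets in this chain. The reduction makes the fractional solution integral when a given game is nearly satisfiable.

**Games.** A *$D$-to-1 game* is a bipartite multigraph with a probability distribution on its edges. Each edge $\xi=(u,v)$ carries a map $\pi_\xi\colon[Dn]\to[n]$ whose fibers have size $D$. An assignment $\sigma$ satisfies $\xi$ if $\pi_\xi(\sigma(v))=\sigma(u)$. The *value* is the largest probability of a satisfied edge.

We use the following statement: for every $\eta>0$ there is an $n$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. For $D=2$ this is a theorem [5, 6]. For $D=1$ it is UGC. We handle both cases together.

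**Random blocks.** Fix $D\in\{1,2\}$ and set
$$s=\lceil DL+6\ln L\rceil,\qquad m=\lceil q^DL^2\rceil .$$
A *block* consists of $s$ independent uniform labels. Let $B=(S_1,\dots,S_m)$ be a family of independent blocks. Call $U\subseteq[q]$ *large* if $|U|\ge(1-1/\mathrm e)q$. The family $B$ *serves* $U$ if a uniform index $j\in[m]$ can be coupled with a uniform $b\in U^D$ so that all entries of $b$ lie in $S_j$.

**Lemma 2.** *For each large $U$, the family $B$ serves $U$ with probability $1-o(1)$, uniformly in $U$.*

**Influences.** For a function $g$ on a finite product space $\Omega^n$ with the uniform measure, $\mathrm{Inf}^{\le k}_j(g)$ is the sum of its squared Fourier coefficients of degree at most $k$ that involve coordinate $j$. It is convex in $g$. If $g$ takes values in $[0,1]$, each such influence is at most 1 and their sum is at most $k$.

**Lemma 3.** *For every finite $\Omega$ and $q\ge2$ there are $\beta,\tau>0$ and $k$, independent of $n$, with the following property. Let $g\colon\Omega^n\to[0,1]$ have mean at least $1/q$ and satisfy $\mathrm{Inf}_j^{\le k}(g)<\tau$ for all $j$. Choose $b\in\Omega^n$ uniformly, and let $J$ contain each coordinate independently with probability $1/q$. With probability at least $1-1/q$, some $b'$ that agrees with $b$ outside $J$ has $g(b')\ge\beta$.*

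Both lemmas are proved in Appendix A.

*Proof of Theorem 1.* Choose $\beta,\tau,k$ that work in Lemma 3 for all the finitely many spaces $\Omega=U^D$ with $U$ large. Choose $M$ with $(1-\beta)^M\le1/q$, and let
$$\eta=\min\Bigl\{\frac1{qM},\ \frac{\tau^2}{16kq^22^q}\Bigr\}.$$
Start from a $D$-to-1 game with this $\eta$.

*Construction.* For each right vertex $v$ and each $a\in[q]^{Dn}$, create a vertex $(v,a)$ whose list is the set of entries of $a$. Draw a hyperedge as follows.

1. Draw a left vertex $u$ from the marginal of the edge distribution, and then $M$ independent edges at $u$.
2. Draw a family $B$.
3. Independently for each $j\in[n]$, let $A_j=[q]$ with probability $1/q$. Otherwise let $A_j$ be a uniformly chosen block of $B$.
4. For each drawn edge $\xi=(u,v)$, include all $(v,a)$ such that $a_l\in A_{\pi_\xi(l)}$ for every $l\in[Dn]$.

The weight of a hyperedge is its probability. Since $q,n,M$ are constants, the instance can be listed in polynomial time.

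*Completeness.* Let $\sigma$ have value at least $1-\eta$, and put $f(v,a)=a_{\sigma(v)}$. With probability at least $1-2/q$, all $M$ edges are satisfied and $A_{\sigma(u)}$ is a block. All labels on the hyperedge then lie in that block. The cost is therefore at most $(s-1)+2=s+1$.

*Soundness.* Suppose the value is at most $\eta$, and let $f$ respect the lists. For large $U$ and $i\in U$, let $F_{v,U,i}\colon U^{Dn}\to\{0,1\}$ indicate that $f(v,a)=i$. For $b\in(U^D)^n$, let $b^\xi\in U^{Dn}$ place the entries of each $b_j$, in order, at the positions $\pi_\xi^{-1}(j)$. Define
$$g_{u,U,i}(b)=\mathbb E_{\xi=(u,v)}\bigl[F_{v,U,i}(b^\xi)\bigr],$$
where the expectation is over edges at $u$. The lists force $\sum_{i\in U}g_{u,U,i}=1$.

Call $u$ *influenced* if $\mathrm{Inf}^{\le k}_j(g_{u,U,i})\ge\tau$ for some $U,i,j$. We claim that $u$ is influenced with probability at most $1/q$.

For an influenced $u$, fix such a triple and set $\sigma(u)=j$. By convexity, for at least a $\tau/2$ fraction of the edges at $u$, the function $b\mapsto F_{v,U,i}(b^\xi)$ has $\mathrm{Inf}_j^{\le k}\ge\tau/2$. A Fourier term involving at most $k$ fibers involves at most $2k$ coordinates. Hence some $l\in\pi_\xi^{-1}(j)$ has $\mathrm{Inf}_l^{\le2k}(F_{v,U,i})\ge\tau/4$.

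Over all $U$ and $i$, a vertex $v$ has at most $q2^q\cdot 8k/\tau$ coordinates with this property. Let $\sigma(v)$ be a random one of them, if any exist. At each influenced $u$, the expected fraction of satisfied edges is at least $\tau^2/(16kq2^q)$. The choice of $\eta$ proves the claim.

Now fix a vertex $u$ that is not influenced. Start with $U_0=[q]$. For $r=0,\dots,\lfloor q/\mathrm e\rfloor$, choose $i_r\in U_r$ such that $g_{u,U_r,i_r}$ has mean at least $1/q$, and put $U_{r+1}=U_r\setminus\{i_r\}$. These sets $U_r$ are large, the labels $i_r$ are distinct, and none of them depends on $B$.

Fix $r$. By Lemma 2, $B$ serves $U_r$ with probability $1-o(1)$. For such a $B$, step 3 can be carried out as follows. For each $j$, draw a block together with $b_j\in U_r^D$ from the coupling. Then draw $J$ independently as in Lemma 3, and replace the blocks at the coordinates in $J$ by $[q]$.

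The point $b$ is uniform. By Lemma 3, with probability at least $1-1/q$ there is a point $b'$ with $g_{u,U_r,i_r}(b')\ge\beta$ and with all entries of $b'_j$ in $A_j$, for every $j$. Given $u$, the $M$ edges are independent of these choices. So with probability at least $1-1/q$, one of them has $f(v,(b')^\xi)=i_r$. That vertex belongs to the hyperedge.

Thus each $i_r$ appears on the hyperedge with probability $1-o(1)$. Summing over $r$ and averaging over $u$ shows that $f$ costs at least $(1-o(1))\,q/\mathrm e$.

*Unit costs.* Replace each hyperedge $t$ by $\lfloor q|\mathcal T|w_t\rfloor$ copies of weight 1. After division by $q|\mathcal T|$, the cost of every labeling has dropped by less than 1. Now apply Lemma 1. Since $s=(D+o(1))\ln q$, the ratio between the two cases is at least $(1-o(1))\,q/(D\mathrm e\ln q)$. ∎

#### 3.1.2 Dependence on the Fan-out

**Theorem 2.** *Assume UGC. For every $d\ge8$ and every sufficiently large fixed $q$, it is NP-hard to approximate Uniform Layout Selection within $\log_2(d+1)-2$ on addition programs with $q$ layouts and fan-out at most $d$.*

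We use a theorem of Ene, Vondrák, and Wu [8, Section 4]. Fix a finite family of nonnegative cost functions over $[q]$ that contains the not-equal function $\mathbf 1[i\ne j]$. An instance gives a list for each variable and asks to minimize a weighted sum of functions from the family. Its *basic LP* chooses a distribution on each list and, for each term, a joint distribution with those marginals. The theorem states that if some instance has LP value at most $c$ and optimum at least $c'>c>0$, then under UGC every ratio below $c'/c$ is NP-hard.

The functions $|f(t)|-1$ with $|t|\le d$ form such a family, since $|t|=2$ gives not-equal.

*Proof of Theorem 2.* By this theorem and Lemma 1, it suffices to construct an integrality gap. We may take $q$ even, since an unused label can be added. The vertices are the sets $U\subseteq[q]$ of size $q/2$, and the list of $U$ is $U$ itself. A hyperedge consists of $d$ independent uniform vertices $U_1,\dots,U_d$ and is weighted by its probability.

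*Fractional cost.* Give each vertex the uniform distribution on its list. For a hyperedge, the *type* of a label is its membership vector in $\{0,1\}^d$. Form as many disjoint pairs of labels with complementary types as possible, say $P$ pairs. Each $U_j$ contains exactly one label from each pair.

Order every $U_j$ so that its first $P$ elements come from these pairs, in a common order of the pairs. Equal sets receive equal orders. Choose one uniform position, and give each vertex its element at that position. This has the required marginals, and it uses at most two labels except with probability $(q-2P)/q$.

The number $n_\sigma$ of labels of type $\sigma$ has mean $q2^{-d}$. Two given labels both have type $\sigma$ with probability at most $4^{-d}$, so the variance of $n_\sigma$ is at most $q2^{-d}$. Therefore
$$\mathbb E[q-2P]\le\sum_\sigma\mathbb E\bigl|n_\sigma-q2^{-d}\bigr|\le\sqrt{2^dq}.$$
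The LP value is at most $1+d\sqrt{2^d/q}=1+o(1)$.

*Integral cost.* Let $f$ respect the lists, and let $\nu$ be the distribution of $f(U)$ for uniform $U$. For any set $X$ of $j$ labels,
$$\nu(X)\le\Pr[U\cap X\ne\emptyset]=\Pr[\min U\le j].$$
Thus the distribution of $\min U$ majorizes $\nu$.

The expected number of labels on a hyperedge is $\sum_i\psi(\nu(i))$, where $\psi(x)=1-(1-x)^d$ is concave. By Karamata's inequality, this is at least $\sum_j\psi(\Pr[\min U=j])$. For fixed $j$ we have $\Pr[\min U=j]\to2^{-j}$ as $q\to\infty$. Moreover,
$$\sum_{j\ge1}\psi(2^{-j})\ \ge\ \int_0^\infty\psi(2^{-x})\,dx-1\ =\ \frac{H_d}{\ln2}-1,$$
where $H_d$ is the $d$-th harmonic number. The optimum is therefore at least $H_d/\ln2-2-o(1)$. Since $H_d>\ln(d+1)$, the gap exceeds $\log_2(d+1)-2$ for large $q$. ∎

### 3.2 Approximation Algorithms for Uniform Layout Selection

Both algorithms round a linear program. Each vertex has a probability vector $x_v$ on $[q]$, supported on its labels of finite cost. Each hyperedge has nonnegative vectors $y_t,z_t$ and a number $c_t\ge0$. We minimize $\sum_{v,i}C_v(i)x_{v,i}+\sum_tw_tc_t$ subject to
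$$z_{t,i}\le x_{v,i}\le y_{t,i}\quad(v\in t),\qquad \sum_i y_{t,i}\le1+c_t,\qquad\sum_i z_{t,i}\ge1-c_t.\tag{2}$$
We may take $y_t$ and $z_t$ to be the coordinatewise maximum and minimum of the $x_v$ with $v\in t$. A labeling $f$ gives a feasible solution with $c_t=|f(t)|-1$, so this is a relaxation. When analyzing a single hyperedge, we drop the subscript $t$.

#### 3.2.1 Bounded Fan-out

**Theorem 3.** *Uniform Layout Selection with fan-out at most $d$ has a randomized polynomial-time algorithm with ratio $1+\log_2(d+1)$, for any number of layouts.*

*Proof.* Apply the rounding of Kleinberg and Tardos [2]. Each round draws $i\in[q]$ and $\theta\in(0,1]$ uniformly and *captures* the vertices with $x_{v,i}\ge\theta$. A vertex takes the label of the first round that captures it. Then $\Pr[f(v)=i]=x_{v,i}$, so operator costs are preserved in expectation.

Fix a hyperedge with at most $r=d+1$ vertices, and put $\gamma=c/(1+c)$. Call a round *relevant* if $\theta\le y_i$. By (2), a relevant round captures any given vertex of $t$ with probability at least $1-\gamma$. It captures all of $t$ with probability at least $1-2\gamma$. If $N$ relevant rounds are needed to label $t$, then $|f(t)|\le N$. Hence
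$$\mathbb E\bigl[|f(t)|-1\bigr]\le\sum_{j\ge1}\Pr[N>j]\le\sum_{j\ge1}\min\{1,\ (2\gamma)^j,\ r\gamma^j\}.$$
We show that this sum is at most $c(1+\log_2r)$. The case $c=0$ is immediate.

Suppose $c\ge1$. Put $J=\lfloor\log_{1/\gamma}r\rfloor$ and $a=r\gamma^J\in[1,1/\gamma)$. Concavity of the logarithm gives $\log_{1/\gamma}a\ge c(a-1)$. Thus
$$\sum_{j\ge1}\min\{1,r\gamma^j\}=J+ac\le\log_{1/\gamma}r+c\le c(1+\log_2r),\tag{3}$$
where the last step uses $(1+1/c)^c\ge2$.

Suppose $0<c<1$. The sum divided by $c$ is at most $\sum_{j\ge1}(1-\gamma)\gamma^{j-1}\min\{2^j,r\}$. This is the mean of a nondecreasing function of a geometric variable, so it is nondecreasing in $\gamma$. We have $\gamma<1/2$, and at $\gamma=1/2$ the expression is the left side of (3) with $c=1$. ∎

#### 3.2.2 Arbitrary Fan-out

**Theorem 4.** *Uniform Layout Selection with $q$ layouts has a randomized algorithm with ratio $(1+o(1))\,q/(\mathrm e\ln q)$. It runs in polynomial time even when $q$ is part of the input.*

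**A stronger relaxation.** Let $K=\lceil\mathrm eL\rceil+1$. For every hyperedge $t$ and nonempty $S\subseteq[q]$ with $|S|\le K$, add a variable $\mu_t(S)\ge0$. Require $\sum_S\mu_t(S)\le1$ and
$$\sum_S|S|\,\mu_t(S)+(K+1)\Bigl(1-\sum_S\mu_t(S)\Bigr)\le1+c_t.\tag{4}$$
For each $v\in t$, add flow variables that split every $\mu_t(S)$ among the labels of $S$, so that label $i$ receives at most $x_{v,i}$ in total. Writing $x_v(W)=\sum_{i\in W}x_{v,i}$, we obtain
$$x_v(W)\ge\sum_{S\subseteq W}\mu_t(S)\qquad\text{for all }W\subseteq[q].\tag{5}$$
This is still a relaxation. For a labeling $f$, put $\mu_t(f(t))=1$ if $|f(t)|\le K$, and set all other $\mu_t(S)$ to 0.

**The algorithm.** Let $h=L^2/q$. Independently and uniformly, draw thresholds $\tau\in(0,h]$ and $\theta\in(0,h^2]$, and a priority $\rho_i\in[0,1]$ for each label. Order the labels by increasing priority.

- If some label has $x_{v,i}\ge\tau$, give $v$ the first such label.
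- Otherwise call $v$ *flat*, and give it the first label with $x_{v,i}\ge\theta$.

Few labels can reach the threshold $\tau$ on one hyperedge. The task is to show that all its flat vertices, however numerous, choose from a short prefix of the order. The next lemma does this without a union bound over vertices.

**Lemma 4.** *Let $\nu$ be a distribution on subsets of $[q]$ of size at most $k$, and write $\nu[W]=\Pr_{S\sim\nu}[S\subseteq W]$. Let $R$ contain each label independently with probability $p\in(0,1)$. With probability at least $1-\delta$, there is a set $S$ of size at most $k$ with $\nu[R\cup S]\ge\delta p^k$.*

*Proof.* Draw $S\sim\nu$ independently of $R$. For every $W$,
$$\Pr[R\cup S=W]=\sum_{S\subseteq W}\nu(S)\,p^{|W|-|S|}(1-p)^{q-|W|}\le p^{-k}\,\nu[W]\,\Pr[R=W].$$
Summing over the sets $W$ with $\nu[W]<\delta p^k$ gives $\Pr\bigl[\nu[R\cup S]<\delta p^k\bigr]\le\delta$. This event occurs whenever $R$ admits no suitable set. ∎

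*Proof of Theorem 4.* Assume $q$ is large, so that $qh^2\le1/4$. Suppose a nonnegative vector has sum at least $3/4$ and all its entries are below $\tau$. Its entries below $\theta$ sum to at most $1/4$, so at least $1/(2h)$ entries are at least $\theta$. In particular, the algorithm is well defined. It also follows that:

$(\ast)$ Given $\tau$ and $\theta$, a fixed label comes no later than all these labels with probability at most $2h$.

*Operator costs.* Applying $(\ast)$ to $x_v$ when $v$ is flat gives
$$\Pr[f(v)=i]\le\frac{x_{v,i}}h+2h\cdot\frac{x_{v,i}}{h^2}=\frac{3q}{L^2}\,x_{v,i}.$$
This factor is $o(q/L)$. It remains to prove $\mathbb E[|f(t)|-1]\le(1+o(1))\,cq/(\mathrm eL)$ for each hyperedge, uniformly in $c$. For $c\ge\mathrm eL$, this follows from $|f(t)|\le q$.

*Case $c\le1/4$.* Let $A_\tau=\{i:z_i<\tau\le y_i\}$, and define $A_\theta$ likewise. By (2), $\sum_i(y_i-z_i)\le2c$. Hence $\mathbb E|A_\tau|\le2c/h$ and $\mathbb E|A_\theta|\le2c/h^2$.

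If some $z_i\ge\tau$, every vertex of $t$ takes either the first such label or a label in $A_\tau$. Otherwise the vertices that are not flat take labels in $A_\tau$. A flat vertex takes either the first label with $z_i\ge\theta$ or an earlier label in $A_\theta$. By $(\ast)$ applied to $z$, each label of $A_\theta$ is that early with probability at most $2h$. Therefore
$$\mathbb E\bigl[|f(t)|-1\bigr]\le\frac{2c}h+2h\cdot\frac{2c}{h^2}=\frac{6cq}{L^2}.$$

*Case $1/4<c<\mathrm eL$.* Let $k=\lceil c\rceil+1\le K$, and let $\alpha$ be the total $\mu$-mass of the sets of size at most $k$. By (4), $(k+1)(1-\alpha)\le1+c\le k$. So $\alpha\ge1/(k+1)\ge1/(3L)$. Let $\nu$ be $\mu$ restricted to these sets and normalized. Put
$$\Lambda=L-8\ln L,\qquad p=\mathrm e^{-\Lambda/k},\qquad R=\{i:\rho_i\le p\}.$$
Then $p^k=L^8/q$. Apply Lemma 4 with $\delta=L^{-2}$, followed by (5). With probability at least $1-L^{-2}$, there is one set $S$ with $|S|\le k$ such that
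$$x_v(R\cup S)\ge\alpha\delta p^k\ge\frac{L^5}{3q}\qquad\text{for every }v\in t.$$

A flat vertex that takes a label outside $R$ has $x_{v,i}<\theta$ throughout $R$. For such a vertex,
$$x_v(R\cup S)\le qh^2+kh\le\frac{L^4+3L^3}q.$$
For large $q$ the two bounds are incompatible. So with probability at least $1-L^{-2}$, all flat vertices of $t$ take labels in $R$.

The other vertices take labels with $y_i\ge\tau$, and the expected number of these is at most $(1+c)/h$. Thus
$$\mathbb E|f(t)|\le pq+\frac q{L^2}+\frac{1+c}h\le pq+\frac{9cq}{L^2}.$$
If $c\ge\sqrt L$, the inequality $\mathrm e^{-a}\le1/(\mathrm ea)$ gives
$$p\le\frac k{\mathrm e\Lambda}\le\Bigl(1+\frac2{\sqrt L}\Bigr)\frac c{\mathrm e\Lambda}=(1+o(1))\frac c{\mathrm eL}.$$
If $c<\sqrt L$, then $p\le\exp(-\Lambda/(\sqrt L+2))=o(1/L)$, which suffices because $c>1/4$.

*Running time.* The relaxation has size $q^K$ times a polynomial in the input size. If some hyperedge has at least $q^K$ vertices, this is polynomial. Otherwise we run the algorithm of Theorem 3, whose ratio is then at most $1+K\log_2q=o(q/L)$. ∎

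## 4 Threats to Validity

**Construct validity.** The algorithms assume one conversion price per tensor. If the prices of each tensor vary by a factor of at most $\kappa$, the guarantees lose at most that factor. They do not cover arbitrary relations between operand layouts. The lower bounds apply to every model containing the stated addition programs.

**External validity.** These are worst-case results, and we report no experiments. The bounds in $q$ are asymptotic and say little about a handful of layouts, whereas Theorem 3 holds for all $q$ and $d$. Our hard programs have no layout-independent compute cost. When such a cost is present, the lower bounds concern the layout-dependent part of the objective.

## 5 Related Work

**Layout selection.** The model and the sharing rule are due to Eisenhofer et al. [1]. Besides general inapproximability, they prove NP-hardness for matrix multiplications whose operands must have different layouts. They give no approximation guarantee, and neither of their reductions produces uniform programs.

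**Labeling problems.** Hyperedges of size two give uniform metric labeling [2], whose approximability under UGC is determined by its linear relaxation [9]. The term $|f(t)|-1$ is the connectivity metric of hypergraph partitioning [10]. Chekuri and Ene [11] give an $O(\log|V|)$-approximation for labeling with a symmetric submodular separation cost, which captures (1) within a factor of two. They also analyze Kleinberg–Tardos rounding for a related hypergraph objective, obtaining a ratio linear in the hyperedge size. In Theorem 3, our contribution is the analysis.

When every split hyperedge pays 1, however many labels it contains, the hardness under UGC is linear in the hyperedge size [12] and linear in $q$ [13]. Theorems 3 and 4 show that (1) admits better ratios in both parameters.

Mizutani [14] gives a $q/2$-approximation for allocation with $q$ monotone submodular costs, which is optimal for that class under UGC. It applies to the hypergraph objective with $|f(t)|$ in place of $|f(t)|-1$. Theorem 4 improves this special case to $(1+o(1))\,q/(\mathrm e\ln q)$, since adding a nonnegative constant preserves a ratio. The hypergraphs in the proof of Theorem 1 give the matching lower bound under UGC.

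**Techniques.** Lemma 3 is a variant of the "It Ain't Over Till It's Over" theorem [15], which Bansal and Khot [16] used for subcube tests. We derive it from [7], and the decoding of influences is standard. Lemma 2 uses a familiar argument from two-choice load balancing [17]. Lemma 4 uses the planting idea from the proof of the spread lemma in [18]. Selection by a common random order is min-wise hashing [19].

## 6 Conclusions

Restricting operators to a single layout, with one conversion price per tensor, removes the total inapproximability of layout selection. Shared conversions still rule out a constant ratio unless P = NP. Under UGC, the threshold is asymptotically $q/(\mathrm e\ln q)$ in the number of layouts, and it is $\log_2d+O(1)$ in the fan-out when the number of layouts is unrestricted.

**Future directions.** We have not determined the threshold when $q$ and $d$ are bounded simultaneously, or its exact value for small $q$. It is also open whether Theorem 2 holds with unit transpose costs.

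## A Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Each entry of a block misses $U$ with probability at most $1/\mathrm e$. A block has fewer than $2D$ entries in $U$ with probability at most
$$\binom s{2D-1}\mathrm e^{-(s-2D+1)}\le(\mathrm es)^3\mathrm e^{-s}.$$
The union bound over the $m$ blocks is $O(1/L)$.

Condition on which positions fall in $U$, and assume each block has at least $2D$ of them. The first $2D$ such entries form two independent uniform elements of $\Omega=U^D$. View them as an edge of a multigraph on $\Omega$, allowing loops. The $m$ edges are independent.

It suffices to split a mass of $1/m$ from each edge between its ends so that every element receives $1/|\Omega|$. By the max-flow min-cut theorem, this is possible if every $X\subseteq\Omega$ of density $\alpha=|X|/|\Omega|$ spans at most $\alpha m$ edges. The cases $\alpha\in\{0,1\}$ are trivial. For the others, Chernoff bounds give the following.

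- If $\alpha\le1/2$, the number of spanned edges has mean $\alpha^2m\le\alpha m/2$. It exceeds $\alpha m$ with probability at most $\exp(-\alpha m/6)$.
- If $\alpha>1/2$, the number of other edges has mean $(1-\alpha^2)m\ge\frac32(1-\alpha)m$. It falls below $(1-\alpha)m$ with probability at most $\exp(-(1-\alpha)m/12)$.

Let $a=\min\{|X|,|\Omega\setminus X|\}$. Since $m\ge|\Omega|L^2$, the failure probability for $X$ is at most $\exp(-aL^2/12)$. There are at most $2q^{2a}$ sets for each $a$, and $\sum_{a\ge1}2q^{2a}\exp(-aL^2/12)=o(1)$. ∎

*Proof of Lemma 3.* We use the following qualitative form of [7, Theorem 3.1]. Let $T$ be a symmetric, irreducible, aperiodic Markov chain on a finite set, and let $\varepsilon>0$. There are $\beta,\tau>0$ and $k$ such that, for every $n$,
$$\langle g',T^{\otimes n}g\rangle\ge\beta$$
whenever $g$ and $g'$ take values in $[0,1]$, both have mean at least $\varepsilon$, and $\mathrm{Inf}^{\le k}_j(g)<\tau$ for all $j$.

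Take $\varepsilon=1/q$ and define $T$ on $\Omega\times[q]$ as follows. From $(b,z)$, draw $z'$ uniformly. If $z=z'=1$, resample $b$ uniformly, and otherwise keep $b$. This chain is symmetric and irreducible, and its diagonal is positive.

Regard $g$ as a function on $(\Omega\times[q])^n$ that ignores the second components. Its mean and low-degree influences do not change. For uniform $(b,z)$, the set $J=\{j:z_j=1\}$ is independent of $b$ and has the required distribution.

Let $g'$ indicate the pairs $(b,z)$ for which no suitable $b'$ exists. A step of $T^{\otimes n}$ changes $b$ only inside $J$, so $T^{\otimes n}g<\beta$ wherever $g'=1$. Hence $\langle g',T^{\otimes n}g\rangle<\beta$, and the mean of $g'$ must be below $1/q$. ∎
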